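\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{\LARGE \bf
Comparing chain-rule products yields the two-sided gradient turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated backpropagation through time evaluates the gradient of a recurrent
model on a short window of the data. Schiller and M\"uller recently proved
that, if the state-transition Jacobians decay exponentially, the error in each
gradient contribution is exponentially small in its distance to the two ends
of the window. Their proof bounds the adjoint variables, analyzes a forced
recursion for the adjoint error, and transfers the result to the gradient. We
give a short proof that needs none of these steps. Each loss enters a gradient
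contribution through a single product of Jacobians. The products belonging to
losses inside the window are compared one factor at a time, and the others
form a geometric tail. The assumptions and the decay rates are unchanged. The
constant of the future-boundary term improves, and a scalar example shows that
the new value is optimal.
\end{abstract}

\section{Introduction}

Recurrent models are usually trained with backpropagation through time
(BPTT)~\cite{Werbos1990}, which passes over the data once forward and once
backward. When the record is long, both passes are confined to a window,
giving truncated BPTT (TBPTT)~\cite{Williams1990}. The gradient then suffers
from two errors: the window starts from the wrong state, and the losses after
its end are ignored.

Each error has its own literature. For the backward pass, writing the gradient
as a sum of Jacobian products is the classical explanation of vanishing
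gradients~\cite{Bengio1994,Pascanu2013}, and the tail of this sum is used
in~\cite{Aicher2020} to bound the truncation bias. For the forward pass, the
effect of a burn-in phase on training is quantified in~\cite{Schiller2026b}.
Miller and Hardt~\cite[Lem.~2]{Miller2019} consider one terminal loss and a
$\lambda$-contractive model restarted $k$ steps earlier. They bound the
gradient error by $O(k\lambda^k)$, treating long-term and short-term
components separately. For probabilistic state-space models, buffers on both
sides of a subsequence are known to make the gradient error geometrically
small~\cite{Aicher2019}.

Schiller and M\"uller~\cite[Thm.~1]{Schiller2026} capture both errors of TBPTT
in one estimate, without requiring one-step contractivity. On a window
$[r,s]$, the gradient contribution at time $t$ has error at most
$K_\mathrm{P}\rho^{t-r}+K_\mathrm{F}\rho^{s-t}$, where $\rho$ is the decay
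rate of the state-transition Jacobians. By analogy with optimal control, they
call this a gradient turnpike. Their proof, the only one we are aware of,
first establishes such an estimate for the adjoint variables.

In this note, we prove their theorem directly by looking at one loss at a
time. A loss inside the window is affected only by the wrong initial state,
while a loss beyond the window is simply missing. The two errors therefore
never meet in the same term, and all that remains is to compare two matrix
products with nearby factors. The ingredients are known. The product expansion
is that of~\cite{Bengio1994,Pascanu2013}, the split into common and missing
terms follows~\cite[App.~B.1.1]{Miller2019}, and exchanging factors one by one
is the classical telescoping argument known in numerical analysis as Lady
Windermere's fan~\cite{Hairer1993}. Our contribution is to show that they
suffice for the full theorem and give the best possible $K_\mathrm{F}$.

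\section{Problem setting}

We recall the setting of~\cite{Schiller2026} and keep its symbols.

\subsubsection*{Notation}
A time interval $[i,j]$ consists of integers. Vectors carry the Euclidean norm
and matrices the spectral norm, which is invariant under transposition. Empty
sums are zero, and empty products are identity matrices.

\subsection{Full-context learning problem}

Let $\mathcal T:=[0,T-1]$. Given inputs $(u_t)_{t\in\mathcal T}$ and a
parameter $\theta\in\mathbb R^o$, the model generates states
$x_t\in\mathbb R^n$ by
\begin{equation*}
x_0=0,\qquad x_{t+1}=f(x_t,u_t;\theta),\quad t\in\mathcal T.
\end{equation*}
The training objective is
$L(\theta):=\frac1T\sum_{t\in\mathcal T}l_t(x_t;\theta)$, where the output map
and the targets are absorbed into the losses $l_t$. Both $f$ and $l_t$ are
differentiable in $(x,\theta)$. BPTT returns $\nabla_\theta L$ as the average
over $\mathcal T$ of the contributions $g_t$ defined in~\eqref{eq:g} below.

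\subsection{Truncating the context}

TBPTT selects an update interval $\mathcal U=[a,b]$ and a context interval
$\mathcal C=[r,s]$ with
$\emptyset\ne\mathcal U\subseteq\mathcal C\subseteq\mathcal T$. It restarts
the model at time $r$,
\begin{equation*}
\hat x_r=0,\qquad \hat x_{t+1}=f(\hat x_t,u_t;\theta),\quad t\in\mathcal C,
\end{equation*}
and backpropagates from time $s$, producing contributions $\hat g_t$. The
parameter update uses $\widehat G_{\mathcal U}$ in place of $G_{\mathcal U}$,
where
\begin{equation*}
G_{\mathcal U}:=\frac1{|\mathcal U|}\sum_{t\in\mathcal U}g_t,\qquad
\widehat G_{\mathcal U}:=\frac1{|\mathcal U|}\sum_{t\in\mathcal U}\hat g_t.
\end{equation*}

\section{Theoretical analysis}

From now on, the inputs and the parameter are held fixed.

\subsection{Preliminary definitions and main assumptions}

Write $A_t:=D_xf(x_t,u_t;\theta)$ and $B_t:=D_\theta f(x_t,u_t;\theta)$, and
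let $\hat A_t$ and $\hat B_t$ be the same Jacobians at $\hat x_t$. The
full-context contributions are defined by $p_T=0$ and, for $t\in\mathcal T$,
\begin{equation}\label{eq:g}
\begin{aligned}
p_t&=\nabla_xl_t(x_t;\theta)+A_t^\top p_{t+1},\\
g_t&=\nabla_\theta l_t(x_t;\theta)+B_t^\top p_{t+1}.
\end{aligned}
\end{equation}
The truncated ones are defined by $\hat p_{s+1}=0$ and, for $t\in\mathcal C$,
\begin{equation}\label{eq:ghat}
\begin{aligned}
\hat p_t&=\nabla_xl_t(\hat x_t;\theta)+\hat A_t^\top\hat p_{t+1},\\
\hat g_t&=\nabla_\theta l_t(\hat x_t;\theta)+\hat B_t^\top\hat p_{t+1}.
\end{aligned}
\end{equation}
Finally, $\phi_{k,j}(x)$ is the state reached at time $k$ from the state $x$
at time $j\le k$. The hypotheses are those of~\cite{Schiller2026}.

\begin{ass}[Compact state domain]\label{ass:X}
A convex compact set $\mathcal X\subset\mathbb R^n$ contains the states $x_t$,
$t\in\mathcal T$, and $\hat x_t$, $t\in\mathcal C$. We fix $\bar x>0$ with
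$\|x\|\le\bar x$ on $\mathcal X$.
\end{ass}

\begin{ass}[Decaying state-transition Jacobians]\label{ass:decay}
For some $C\ge1$ and $\rho\in(0,1)$,
\begin{equation*}
\|D_x\phi_{k,j}(x)\|\le C\rho^{k-j},\qquad x\in\mathcal X,\ 0\le j\le k\le T.
\end{equation*}
\end{ass}

By the chain rule, $A_{k-1}\cdots A_j=D_x\phi_{k,j}(x_j)$, and likewise with
hats. Thus, along either trajectory, a product of $i$ consecutive state
Jacobians has norm at most $C\rho^i$.

\begin{ass}[Bounded and Lipschitz derivatives]\label{ass:der}
As functions of $x\in\mathcal X$, the derivatives satisfy the following, with
positive constants:
\begin{enumerate}
\item $\|\nabla_xl_t(x;\theta)\|\le\bar l$ for $t\in\mathcal T$, and
$\|D_\theta f(x,u_t;\theta)\|\le\bar B$ for $t\in\mathcal U$;
\item for $t\in\mathcal C$, $D_xf(x,u_t;\theta)$ is $L_A$-Lipschitz and
$\nabla_xl_t(x;\theta)$ is $L_x$-Lipschitz;
\item for $t\in\mathcal U$, $D_\theta f(x,u_t;\theta)$ is $L_B$-Lipschitz and
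$\nabla_\theta l_t(x;\theta)$ is $L_\theta$-Lipschitz.
\end{enumerate}
\end{ass}

We use the abbreviations
\begin{align*}
\Lambda&:=\max\{L_A,L_B,L_x,L_\theta\},\\
M&:=C(1+\bar B/\rho)(1+\bar l/\rho).
\end{align*}

\subsection{Gradient turnpike}

The next statement is~\cite[Thm.~1]{Schiller2026} with explicit constants.

\begin{thm}[Pointwise gradient turnpike]\label{thm:main}
Under Assumptions~\ref{ass:X}--\ref{ass:der},
\begin{equation}\label{eq:main}
\|\hat g_t-g_t\|\le K_\mathrm{P}\rho^{t-r}+K_\mathrm{F}\rho^{s-t},
\quad t\in\mathcal U,
\end{equation}
where
\begin{equation*}
K_\mathrm{P}:=\frac{M^2\Lambda C\bar x}{(1-\rho)^2},\qquad
K_\mathrm{F}:=\frac{C\bar B\bar l}{1-\rho}.
\end{equation*}
In particular, if the constants in the assumptions do not depend on
$\mathcal U$, $\mathcal C$, or $T$, then neither do $K_\mathrm{P}$ and
$K_\mathrm{F}$.
\end{thm}

\begin{proof}
Fix $t\in\mathcal U$. Repeated substitution in~\eqref{eq:g}
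and~\eqref{eq:ghat} gives one term for each loss,
\begin{equation}\label{eq:sum}
g_t=\sum_{k=t}^{T-1}\gamma_k,\qquad \hat g_t=\sum_{k=t}^{s}\hat\gamma_k,
\end{equation}
where $\gamma_t:=\nabla_\theta l_t(x_t;\theta)$,
\begin{equation*}
\gamma_k:=B_t^\top A_{t+1}^\top\cdots A_{k-1}^\top\nabla_xl_k(x_k;\theta),
\quad k>t,
\end{equation*}
and $\hat\gamma_k$ is the same expression along $\hat x$.

For $k\in[t,s]$, call the factors of these products
$F_t,\dots,F_k$ and $\hat F_t,\dots,\hat F_k$, respectively. Exchanging them
one at a time gives
\begin{equation}\label{eq:swap}
\hat\gamma_k-\gamma_k=\sum_{j=t}^{k}
F_t\cdots F_{j-1}(\hat F_j-F_j)\hat F_{j+1}\cdots\hat F_k.
\end{equation}
The mean value inequality for $\phi_{j,r}$ on the convex set $\mathcal X$
shows that
\begin{equation}\label{eq:state}
\|\hat x_j-x_j\|=\|\phi_{j,r}(0)-\phi_{j,r}(x_r)\|\le C\bar x\rho^{j-r}.
\end{equation}
As $j\ge t$, Assumption~\ref{ass:der} yields
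$\|\hat F_j-F_j\|\le\Lambda C\bar x\rho^{t-r}$. The product on either side of
$\hat F_j-F_j$ consists of consecutive transposed state Jacobians of one
trajectory and at most one end factor, of norm at most $\bar B$ or $\bar l$.
By Assumption~\ref{ass:decay}, the left product therefore has norm at most
$M\rho^{j-t}$ and the right one at most $M\rho^{k-j}$. Hence,
\begin{equation*}
\|\hat\gamma_k-\gamma_k\|\le(k-t+1)\rho^{k-t}\,M^2\Lambda C\bar x\,\rho^{t-r}.
\end{equation*}
For $k>s$, Assumptions~\ref{ass:decay} and~\ref{ass:der} give
$\|\gamma_k\|\le C\bar B\bar l\rho^{k-t-1}$. Inserting both bounds
into~\eqref{eq:sum}, we obtain
\begin{align*}
\|\hat g_t-g_t\|\le{}&M^2\Lambda C\bar x\,\rho^{t-r}\sum_{i\ge0}(i+1)\rho^i\\
&+C\bar B\bar l\sum_{i\ge s-t}\rho^i,
\end{align*}
which is~\eqref{eq:main}.
\end{proof}

The forward estimate~\eqref{eq:state} is also the first step
in~\cite{Schiller2026}. That proof then uses a lemma bounding the adjoint
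variables, derives a recursion for $\hat p-p$, bounds its forcing term, and
solves it by variation of constants. It estimates both parts of the solution,
extends the estimate to time $s+1$, and passes from the adjoint error to the
gradient error by a second perturbation argument.

Here, the single identity~\eqref{eq:swap}, which is the counterpart of
variation of constants for a product, replaces all of these steps. One
application is enough because the parameter Jacobian and the loss gradient are
treated as factors like any other. There is no terminal mismatch to propagate,
because the missing losses are separate terms of~\eqref{eq:sum}. For the same
reason, $t=s$ is not a special case.

\begin{rem}[Size of the constants]\label{rem:const}
Our $K_\mathrm{F}$ is the constant obtained in~\cite{Schiller2026} divided by
$C$. Our $K_\mathrm{P}$ was chosen for brevity, but~\eqref{eq:swap} also gives
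the value found there if the individual constants are kept apart. Put
$\varepsilon:=C\bar x\rho^{t-r}$. Then
$\|\hat\gamma_t-\gamma_t\|\le L_\theta\varepsilon$. For $k>t$,
by~\eqref{eq:state}, the norm of summand $j$ in~\eqref{eq:swap} is at most
$\varepsilon$ times
\begin{equation*}
\begin{cases}
L_B\cdot C\bar l\rho^{k-t-1},&j=t,\\
\bar BC\rho^{2(j-t)-1}L_A\cdot C\bar l\rho^{k-j-1},&t<j<k,\\
\bar BC\rho^{2(j-t)-1}L_x,&j=k.
\end{cases}
\end{equation*}
Summing over $k$ and then over $j$ shows that~\eqref{eq:main} remains true
with $K_\mathrm{P}$ replaced by
\begin{equation*}
C\bar x\Bigl(L_\theta+L_B\bar p
+\frac{\bar BC\rho\,(L_x+L_A\bar p)}{1-\rho^2}\Bigr),
\quad \bar p:=\frac{C\bar l}{1-\rho}.
\end{equation*}
This is exactly the constant in the proof of~\cite[Thm.~1]{Schiller2026}.
\end{rem}

\subsection{Implications for learning}

Averaging recovers~\cite[Cor.~2]{Schiller2026}. Let $T_\mathrm{P}:=a-r$ and
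$T_\mathrm{F}:=s-b$ be the amounts of past and future context.

\begin{cor}[Update gradient error]
Under Assumptions~\ref{ass:X}--\ref{ass:der},
\begin{equation}\label{eq:avg}
\|\widehat G_{\mathcal U}-G_{\mathcal U}\|\le
\frac{K_\mathrm{P}\rho^{T_\mathrm{P}}+K_\mathrm{F}\rho^{T_\mathrm{F}}}
{(1-\rho)\,|\mathcal U|}.
\end{equation}
\end{cor}

\begin{proof}
Average~\eqref{eq:main} over $\mathcal U$, and use
$\sum_{t\ge a}\rho^{t-r}=\rho^{T_\mathrm{P}}/(1-\rho)$ and
$\sum_{t\le b}\rho^{s-t}=\rho^{T_\mathrm{F}}/(1-\rho)$.
\end{proof}

The results of~\cite[Sec.~III-C]{Schiller2026} on alignment, stationarity, and
the optimality gap use the turnpike property only through~\eqref{eq:avg}. They
therefore apply with the present constants.

\section{Scalar example}

We show that the two rates in~\eqref{eq:main} and the constant $K_\mathrm{F}$
cannot be improved. Take any $C\ge1$, $\rho\in(0,1)$, and $\bar B,\bar l>0$,
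and times $1\le r\le t<s<T$, with $\mathcal U=\{t\}$. For scalar $x$ and
$\theta$ and inputs $u=(v,w)$, let
\begin{equation*}
f(x,u;\theta)=vx+w+\bar B\theta,\qquad l_k(x;\theta)=(\bar l+\theta)x,
\end{equation*}
and evaluate all gradients at $\theta=0$. Choose $v_k=\rho$ and $w_k=0$,
except that $v_{t+1}=C\rho$ and $w_{r-1}=1$.

The truncated trajectory is identically zero. The full one has $x_k=0$ for
$k<r$ and $x_k=v_{k-1}\cdots v_r$ for $k\ge r$. So
Assumptions~\ref{ass:X}--\ref{ass:der} hold with $\mathcal X=[0,C]$, the given
constants, and all Lipschitz constants equal to one. In~\eqref{eq:sum}, we
have $\gamma_t-\hat\gamma_t=x_t=\rho^{t-r}$, $\gamma_k=\hat\gamma_k$ for
$t<k\le s$, and $\gamma_k=C\bar B\bar l\rho^{k-t-1}$ for $k>s$. Thus,
\begin{equation}\label{eq:example}
g_t-\hat g_t=\rho^{t-r}+K_\mathrm{F}\bigl(\rho^{s-t}-\rho^{T-1-t}\bigr).
\end{equation}

Suppose that a bound $K_1\rho_1^{t-r}+K_2\rho_2^{s-t}$ holds, where
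$K_1,K_2>0$ and $\rho_1,\rho_2\in(0,1)$ depend only on the constants in the
assumptions. Letting $s-t\to\infty$ in~\eqref{eq:example} gives
$\rho^i\le K_1\rho_1^i$ for all $i\ge0$, so $\rho_1\ge\rho$. Letting instead
$t-r\to\infty$ and $T-s\to\infty$ gives $K_\mathrm{F}\rho^i\le K_2\rho_2^i$
for all $i\ge1$. Hence $\rho_2\ge\rho$, and $K_2\ge K_\mathrm{F}$ if
$\rho_2=\rho$. We make no optimality claim for $K_\mathrm{P}$.

\section{Conclusion}

We proved the gradient turnpike theorem of Schiller and M\"uller under its
original assumptions, without estimating any adjoint variable. Once a gradient
contribution is written as one matrix product per loss, the past-boundary term
comes from perturbing the factors and the future-boundary term from dropping
the tail of the sum. The argument gives the sharp rate at both boundaries and
the sharp constant at the future boundary.

\begin{thebibliography}{99}

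\bibitem{Werbos1990}
P.~J. Werbos, ``Backpropagation through time: What it does and how to do it,''
\emph{Proc. IEEE}, vol.~78, no.~10, pp.~1550--1560, 1990.

\bibitem{Williams1990}
R.~J. Williams and J.~Peng, ``An efficient gradient-based algorithm for
on-line training of recurrent network trajectories,'' \emph{Neural Comput.},
vol.~2, no.~4, pp.~490--501, 1990.

\bibitem{Bengio1994}
Y.~Bengio, P.~Simard, and P.~Frasconi, ``Learning long-term dependencies with
gradient descent is difficult,'' \emph{IEEE Trans. Neural Netw.}, vol.~5,
no.~2, pp.~157--166, 1994.

\bibitem{Pascanu2013}
R.~Pascanu, T.~Mikolov, and Y.~Bengio, ``On the difficulty of training
recurrent neural networks,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2013.

\bibitem{Aicher2020}
C.~Aicher, N.~J. Foti, and E.~B. Fox, ``Adaptively truncating backpropagation
through time to control gradient bias,'' in \emph{Proc. Conf. Uncertainty in
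Artificial Intelligence}, 2019, arXiv:1905.07473.

\bibitem{Schiller2026b}
J.~D. Schiller, M.~Heinrich, V.~G. Lopez, and M.~A. M\"uller, ``Tuning the
burn-in phase in training recurrent neural networks improves their
performance,'' in \emph{Proc. Int. Conf. Learn. Represent.}, 2026,
arXiv:2602.10911.

\bibitem{Miller2019}
J.~Miller and M.~Hardt, ``Stable recurrent models,'' in \emph{Proc. Int. Conf.
Learn. Represent.}, 2019, arXiv:1805.10369.

\bibitem{Aicher2019}
C.~Aicher, Y.-A. Ma, N.~J. Foti, and E.~B. Fox, ``Stochastic gradient MCMC for
state space models,'' \emph{SIAM J. Math. Data Sci.}, vol.~1, no.~3, 2019,
arXiv:1810.09098.

\bibitem{Schiller2026}
J.~D. Schiller and M.~A. M\"uller, ``Truncated backpropagation through time
induces a two-sided gradient turnpike property,'' arXiv:2611.07415, 2026.

\bibitem{Hairer1993}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary
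Differential Equations I: Nonstiff Problems}, 2nd~ed. Springer, 1993.

\end{thebibliography}

\end{document}
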